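# Frugal Truthful Communication for Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized federated bandits, a server buys updates from $N$ clients until the determinant of its $d\times d$ covariance matrix reaches a fraction $\beta$ of the best possible value. Critical-value payments make cost reports truthful, but existing guarantees do not bound the resulting bill. We ask how much a truthful server must overpay. For general procurement problems the answer is a factor of order $N$, and we show that the determinant constraint is much more favorable. In the regime used for near-optimal regret, the optimal factor is $\Theta(\sqrt N)$ in every dimension. It is attained by a polynomial-time clock auction that is also weakly group-strategyproof. For arbitrary $N$, $d$ and $\beta$, the optimal factor against the cost of two disjoint feasible sets is
$$\Theta\Big(\min\Big\{N,\ \sqrt{N+\min\{d,\ln(1/\beta)\}}\Big\}\Big).$$

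## 1 Introduction

Federated bandit learning lets distributed clients reduce their regret by pooling observations through a server (Wang et al., 2020). When sharing is costly, the server has to buy these observations. Wei et al. (2023) showed that, for linear rewards, it suffices to buy a prescribed fraction of the determinant of the global covariance matrix in each communication round. Their protocol pays clients according to their claimed costs. Wei et al. (2024) observed that this invites misreporting and proposed Truth-FedBan, which pays critical values and aims to minimize the participants' total cost, called the social cost.

However, critical values can far exceed costs. Wei et al. (2024) study the extreme case of a monopolist, whose critical value is infinite, and measure the total payment only in simulation. This leaves a basic question: **when no client is a monopolist, how much more must a truthful server pay than competing clients could have charged it anyway?**

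The general theory of frugal auctions gives a factor $O(N)$, which is tight when two equally large teams compete and each is useless unless complete. The log-determinant is concave, so partial teams can often be combined. We determine how much this helps.

- Every deterministic truthful mechanism with a constant social cost ratio overpays by $\Omega(N)$, even for $d=1$ (Theorem 4).
- A clock auction that prices clients by their rank in leverage overpays by at most $25\sqrt N/\beta$ (Theorem 7). This is optimal up to a constant when $\beta$ is bounded away from zero.
- A second mechanism is optimal up to a constant for all $N,d,\beta$, against a larger benchmark (Theorem 9 and Corollary 10). Its analysis rests on a bound on the number of clients who gain market power when others leave.

The two upper bounds are our main contribution. Table 1 summarizes the results, with benchmarks $\bar\nu\le B_2$ defined in Section 3.

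| Method | Overpayment | Benchmark |
|---|---|---|
| Constant social cost ratio, e.g. VCG | $\Omega(N)$ | $\bar\nu$ or $B_2$ |
| Two-team $\sqrt{\ }$-mechanism (Karlin et al., 2005) | $O(N)$ | $B_2$ |
| Rank-Clock (Algorithm 1) | $O(\sqrt N/\beta)$ | $\bar\nu$ |
| Prune-and-Freeze (Algorithm 2) | $O(\sqrt{N+K})$ | $B_2$ |
| Every truthful mechanism | $\Omega(\min\{N,\sqrt{N+K}\})$ | $\bar\nu$ or $B_2$ |

Table 1: Worst-case overpayment, where $K=\min\{d,\ln(1/\beta)\}$.

## 2 Related Work

### 2.1 Federated Bandit Learning

The determinant-based communication trigger is due to Wang et al. (2020), and the procurement problem to Wei et al. (2023, 2024). The payment bound of Wei et al. (2023) assumes honest reports. We keep their learning protocol and change only the auction.

### 2.2 Frugal Mechanism Design

Talwar (2003) and Archer and Tardos (2007) compare truthful payments with the cost of a disjoint alternative. Karlin et al. (2005) introduced equilibrium benchmarks, and Elkind et al. (2007) studied their variants. Optimal or near-optimal mechanisms are known for vertex covers, flows and cuts (Chen et al., 2010; Kempe et al., 2010). From this literature we borrow the two-team lower bound, square-root weights, and the idea of first pruning to a cheap redundant pool.

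Hajiaghayi et al. (2018) advocate benchmarks that are monotone in the costs, and we follow that idea. They also treat knapsack auctions, which are the case $d=1$, under a benchmark of their own. We do not compare bounds in that case. The incentive properties of clock auctions are due to Milgrom and Segal (2020), and Dütting et al. (2017) study their welfare under knapsack constraints.

### 2.3 Mechanism Design for Data Acquisition

Horel et al. (2014) truthfully maximize a log-determinant under a budget, giving up a constant fraction of the objective. Our constraint must hold exactly. Hu et al. (2026) procure scalar statistical information from a single provider. We know of no earlier frugality bound specific to determinant constraints with $d>1$.

## 3 Preliminary: Payments in Incentivized Federated Bandits

**Incentivized Communication.** Fix one communication round. The server holds a regularized covariance matrix $V\succ0$, and client $i\in[N]$ holds an update $A_i\succeq0$ of arbitrary rank. As in Wei et al. (2024), the server sees these matrices, while each participation cost $c_i>0$ is private. For any indexed quantity, write $x(S)=\sum_{i\in S}x_i$. Put
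$$M(S)=V+A(S),\qquad f(S)=\ln\det M(S),\qquad Q=f([N])+\ln\beta,$$
where $\beta\in(0,1)$. A set $S$ is *feasible* if $f(S)\ge Q$. The function $f$ is nondecreasing and submodular, and $\ln\det$ is concave on positive definite matrices.

A member $i$ of a feasible set $U$ is *essential in $U$* if $U-i$ is infeasible. We assume that $\emptyset$ is infeasible and that nobody is essential in $[N]$, so $N\ge2$. Section 4.4 discusses monopolists.

A mechanism maps reports to a feasible set and to payments. A client's utility is its payment, minus its cost if it is selected. All mechanisms are required to be individually rational: honest clients have nonnegative utility. We write $P(c)$ for the total payment under honest reports.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if no client can gain by misreporting, whatever the others report. It is *weakly group-strategyproof* if no coalition has a joint misreport from which every member strictly gains.

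**Benchmarks.** The first benchmark is the most that a set of clients could charge under pay-as-bid without being undercut.

**Definition 2 (Competitive Bill).** For a feasible set $S$, let
$$\nu_S(c)=\max\big\{b(S):\ b\in\mathbb R_{\ge0}^S,\ \ b(S\setminus Y)\le c(Y\setminus S)\text{ for all feasible }Y\big\},$$
and let $\bar\nu(c)=\max_S\nu_S(c)$.

The NTUmax benchmark of Elkind et al. (2007) is this program for a cheapest $S$, with the added constraint $b\ge c$ on $S$. It is not monotone in $c$, and $\bar\nu(c)$ is its maximum over cost vectors $0\le c'\le c$.

**Definition 3 (Redundant Cost).** For $k\ge2$, a *$k$-pool* is a set $U$ with a partition $G_1,\dots,G_k$, empty parts allowed, such that every $Y_l=U\setminus G_l$ is feasible. Let $B_k(c)$ be the minimum of $\sum_lc(Y_l)=(k-1)c(U)$ over all $k$-pools.

Thus $B_2$ is the least cost of two disjoint feasible sets. An $N$-pool always exists. Every client is omitted by some $Y_l$, so summing the corresponding constraints of Definition 2 gives
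$$\nu_S(c)\le\bar\nu(c)\le B_k(c).\tag{1}$$
The *overpayment* of a mechanism against a benchmark is the supremum over $c$ of $P(c)$ divided by that benchmark.

## 4 Methodology

### 4.1 Limits of Truthful Incentive Mechanisms

We begin by embedding two competing teams in a determinant constraint and applying the argument of Karlin et al. (2005).

**Theorem 4 (Lower Bounds).** *Let $N\ge2$, $d\ge1$, $\beta\in(0,1)$ and $q=\lfloor\min\{N/2,\sqrt d,\sqrt{\log_2(1/\beta)}\}\rfloor$. The following hold against $B_2$, and hence against $\bar\nu$.*

*(a) On some instance, every truthful mechanism overpays by at least $\frac12\max\{\sqrt{N-1},q\}$. This includes randomized mechanisms, with utilities and payments taken in expectation.*

*(b) On some instance, every deterministic truthful mechanism whose social cost is always within a factor $\alpha$ of the optimum overpays by at least $(N-1)/\alpha$.*

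**Proof.** We use two instances in which a set is feasible exactly when it contains one of two disjoint teams $X_1,X_2$.

*Star.* In dimension one, let $V=\beta^2$. One large client has $A_i=1-\beta$, and $N-1$ small clients have $A_i=\beta(1-\beta)/(N-1)$. Then $M([N])=1$, and a set is feasible exactly when the omitted updates sum to at most $1-\beta$. The teams are the large client and the set of all small clients.

*Grid* (for $q\ge1$). Index $q^2$ coordinates by a square grid and let $V=\beta I$. Each row and each column is a client, whose update is its diagonal indicator matrix. All rows together, or all columns together, have determinant ratio at least $2^{-q^2}\ge\beta$. A set missing both a row and a column has ratio at most $\beta/(2+\beta)<\beta$.

Pad either instance with unused coordinates and zero updates as needed.

For (a), let $x_l=|X_l|$. The *high cost* is $\sqrt{x_2}$ for members of $X_1$ and $\sqrt{x_1}$ for members of $X_2$. In profile $c^{ij}$, clients $i\in X_1$ and $j\in X_2$ have high cost and all others have cost $\delta$. In profile $c^j$, only $j$ has high cost.

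At $c^{ij}$, at least one of $i,j$ is selected. By symmetry, we may assume that the selection probabilities $p_{ij}$ of the member of $X_1$ sum to at least $x_1x_2/2$. Then $\sum_ip_{ij}\ge x_1/2$ for some $j$. At $c^j$, client $i$ can secure utility at least $(\sqrt{x_2}-\delta)p_{ij}$ by reporting its high cost, because of individual rationality at $c^{ij}$. Truthfulness therefore gives
$$P(c^j)\ge(\sqrt{x_2}-\delta)x_1/2,\qquad\text{while}\qquad B_2(c^j)\le\sqrt{x_1}+N\delta.$$
As $\delta\to0$, the ratio of these bounds tends to $\sqrt{x_1x_2}/2$.

For (b), use the star with large cost $1$ and small costs $\delta$. Fix $z<1/\alpha$. If $\delta$ is small enough, a small client who reports $z$ must be selected and paid at least $z$. Its honest payment is therefore at least $z-\delta$, while $B_2\le1+N\delta$. Let $\delta\to0$ and $z\to1/\alpha$. ∎

So a server that wants sublinear overpayment must give up the constant social cost ratio that Truth-FedBan aims for.

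### 4.2 Rank-Clock: A Frugal Mechanism for Incentivized Communication

Define the *leverage* $w_i=\operatorname{tr}(M([N])^{-1}A_i)$, and number the clients so that $w_1\ge\dots\ge w_N$. Let
$$h=\lceil\sqrt N\rceil,\qquad g(r)=\min\{r,h\},\qquad\theta_t=2^{-t}\quad(t\in\mathbb Z).$$
A client of large leverage may replace many others, so it should be offered more. That premium is unnecessary when many larger clients are still present. We therefore price a client by its rank among those who remain.

> **Algorithm 1 (Rank-Clock)**
> 1. Set $U\leftarrow[N]$. Choose $t_0$ such that $\theta_{t_0}/h$ is at least every report.
> 2. In each phase $t=t_0,t_0+1,\dots$, visit $i=1,\dots,N$ in order. If $i\in U$ and $U-i$ is feasible, offer $i$ the price $\theta_t/g(|U\cap[i]|)$. Remove $i$ from $U$ if its report exceeds the offer.
> 3. Stop after a phase at whose end every member of $U$ is essential. Select $S=U$, and pay each member its last offer.

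The outcome does not depend on the choice of $t_0$. The algorithm stops at the latest in the first phase with $\theta_t$ below every report. It therefore uses $O(N\log(Nc_{\max}/c_{\min}))$ determinant evaluations.

Let $U_t$ be the set $U$ at the end of phase $t$, and let $E_t$ be its essential members. Essential clients stay essential, so $E_t\subseteq S\subseteq U_t$. For every client $j$, whether present or not, define
$$r_t(j)=1+|U_t\cap[j-1]|,\qquad\pi_t(j)=\theta_t/g(r_t(j)).$$
If $j$ receives an offer in phase $t$, that offer is $\pi_t(j)$. Departures improve the ranks of other clients, but never fast enough to raise a price.

**Lemma 5 (Descending Prices).** *For every $j$, the price $\pi_t(j)$ is nonincreasing in $t$. In particular, under honest reports, $c_j>\pi_t(j)$ for all $j\notin U_t$.*

The next lemma says that clients become essential at a high price level only if they could also charge a lot under pay-as-bid.

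**Lemma 6 (Market Power).** *Under honest reports, if $E_t\ne\emptyset$ then*
$$\nu_S(c)\ge\frac{\beta\,\theta_t\,g(|E_t|)}{4h}.$$

The proofs are in Appendices A and B. We can now state our first main result.

**Theorem 7 (Incentive Cost).** *Rank-Clock is truthful, individually rational and weakly group-strategyproof. Its output $S$ is feasible, and*
$$P(c)\le\frac{25\sqrt N}{\beta}\,\nu_S(c)\le\frac{25\sqrt N}{\beta}\,\bar\nu(c).$$

**Proof.** Every removal preserves feasibility, and each selected client is paid an offer that it accepted.

For incentives we use the standard clock argument. Start an honest run and a deviating run at a common $t_0$, and consider the first offer that they answer differently. Its recipient belongs to the coalition. If it refuses in the deviating run, its utility is zero. If it accepts, the offer is below its true cost, so by Lemma 5 its utility is at most zero. In neither case does it gain. Truthfulness is the case of a single deviator.

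For $i\in S$, let $t_i>t_0$ be the first phase with $i\in E_{t_i}$. Let $r(i)$ be the position of $i$ when $S$ is sorted by index, and $m(i)$ its position when $S$ is sorted by $t_i$. Client $i$ received an offer in phase $t_i-1$, when its rank was at least $r(i)$. Also $|E_{t_i}|\ge m(i)$. By Lemmas 5 and 6, its payment is at most
$$\frac{2\theta_{t_i}}{g(r(i))}\le\frac{8h\,\nu_S(c)}{\beta\,g(m(i))\,g(r(i))}.$$
Both $m$ and $r$ enumerate $S$, so the Cauchy–Schwarz inequality gives
$$P(c)\le\frac{8h\,\nu_S(c)}{\beta}\sum_{n=1}^N\frac1{g(n)^2}\le\frac{8\,\nu_S(c)}\beta\Big(1.645\,h+\frac Nh-1\Big)\le\frac{25\sqrt N}\beta\,\nu_S(c).$$
The last step uses $\sqrt N\le h\le\sqrt N+1$ and $N\ge2$. ∎

### 4.3 Prune-and-Freeze: Optimal Payments at Every Threshold

For small $\beta$, initial leverage is a poor guide, because one departure can greatly increase the value of other clients. We control this effect by measuring leverage inside each alternative team.

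Fix a $k$-pool $(U;G_1,\dots,G_k)$ and define
$$\eta=f(U)-Q,\qquad D=\operatorname{tr}(M(U)^{-1}A(U)),\qquad\mu_j=\sum_{l:\,j\in Y_l}\operatorname{tr}(M(Y_l)^{-1}A_j).$$
Concavity gives $\operatorname{tr}(M(U)^{-1}A(G_l))\le f(U)-f(Y_l)\le\eta$. Hence
$$D\le\min\{d,k\eta\},\qquad\eta\le\ln(1/\beta).\tag{2}$$
In particular $\eta>0$, since $\emptyset$ is infeasible. For every $X\subseteq U$,
$$\operatorname{tr}(M(X)^{-1}A(X))=d-\operatorname{tr}(M(X)^{-1}V)\le D.\tag{3}$$
It follows that $\mu(U)\le kD$. Write $\ell_i(X)=f(X)-f(X-i)$ for the loss from removing $i$.

**Lemma 8 (Few Clients Become Valuable).** *For every $R\subseteq U$ and $z>0$,*
$$\big|\{i\in U\setminus R:\ \ell_i(U\setminus R)>z\}\big|\le\frac{4k\eta}z+4\mu(R).$$

The bound involves no condition number. Its proof is in Appendix C.

Call $j\in U$ *heavy* if $\ell_j(U)>\eta/2$. By submodularity, $\sum_{j\in G_l}\ell_j(U)\le f(U)-f(Y_l)\le\eta$, so each part contains at most one heavy client. Set
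$$a_j=\sqrt{1+\mu_j+N\cdot\mathbf 1[j\text{ is heavy}]}.$$
Then
$$\sum_{j\in U}a_j^2\le N+kD+kN\le\tfrac32k(N+D).\tag{4}$$

> **Algorithm 2 (Prune-and-Freeze, with public parameter $k$)**
> 1. Choose a $k$-pool of minimum reported cost. Make all of $U$ active and set $R\leftarrow\emptyset$.
> 2. While some client is active:
>    - Deactivate the active client $j$ with the largest ratio of report to $a_j$, and add it to $R$.
>    - If $j$ is heavy, freeze all active clients. Otherwise, freeze every active $i$ with $\ell_i(U\setminus R)>\eta/(4|R|^2)$. Frozen clients cease to be active.
> 3. Select $U\setminus R$ and pay critical values.

All ties are broken in a fixed order. A client's critical value is the supremum of the reports at which it is selected. If lowering a selected client's report always keeps it selected, then paying finite critical values is truthful and individually rational (Mu'alem and Nisan, 2008).

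**Theorem 9 (Incentive Cost at Every Threshold).** *If a $k$-pool exists, Algorithm 2 is truthful and individually rational. Its output is feasible, and*
$$P(c)\le10\sqrt{N+\min\{d,k\ln(1/\beta)\}}\;B_k(c).$$

**Proof.** *Feasibility.* If the first removed client is heavy, nobody else is removed, and the output contains some $Y_l$. Otherwise, the total loss in $f$ is at most $\eta/2+\sum_{n\ge1}\eta/(4n^2)<\eta$.

*Truthfulness.* Changing the report of $i$ shifts the costs of all pools containing $i$ by the same amount. If a selected client lowers its report, the pool and the sequence of removals are therefore unchanged. If it raises its report, either the pool is unchanged or the new pool excludes it.

*Payments.* Let $R_n$ and $F_n$ be the removed and frozen clients after $n$ iterations. Let $\sigma_n=c_j/a_j$ for the $n$-th removed client $j$. These scores are nonincreasing, and we set the score after the last iteration to zero. A client $i$ frozen in iteration $n$ would not be selected with a report above $a_i\sigma_n$, so it is paid at most that amount.

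Since $a_j\ge1$ and $a_j^2\ge1+\mu_j$, we have $a(R_n)^2\ge n^2+\mu(R_n)$. Losses grow as clients leave, and the freezing threshold falls. Hence, if the first removed client is not heavy, every $i\in F_n$ has $\ell_i(U\setminus R_n)>\eta/(4n^2)$. (In this case all heavy clients freeze in the first iteration.) Lemma 8 then gives
$$|F_n|\le16kn^2+4\mu(R_n)\le16k\,a(R_n)^2.$$
If the first removed client is heavy, the same final bound holds because $|F_1|\le N\le a(R_1)^2$. By Cauchy–Schwarz and (4),
$$a(F_n)\le\sqrt{\tfrac32k(N+D)\,|F_n|}\le5k\sqrt{N+D}\;a(R_n).$$
Summation by parts now yields
$$P(c)\le\sum_n(\sigma_n-\sigma_{n+1})\,a(F_n)\le5k\sqrt{N+D}\sum_n(\sigma_n-\sigma_{n+1})\,a(R_n)=5k\sqrt{N+D}\;c(R).$$
Finally, $k\,c(R)\le2(k-1)c(U)=2B_k(c)$, and (2) bounds $D$. ∎

**Corollary 10 (Optimal Overpayment).** *Consider the instances with parameters $N,d,\beta$ that have two disjoint feasible sets. The best worst-case overpayment of a truthful mechanism against $B_2$ is*
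$$\Theta\Big(\min\Big\{N,\sqrt{N+\min\{d,\ln(1/\beta)\}}\Big\}\Big),$$
*with absolute constants, whether or not randomization is allowed.*

**Proof.** The displayed minimum is at most $\sqrt N+2(q+1)$, so Theorem 4(a) gives the lower bound. Theorem 9 with $k=2$ gives the square-root upper bound. For the upper bound $N$, choose a cheapest $2$-pool and select the team that does not contain its highest report. This rule is monotone, and each critical value is at most that report, hence at most $B_2(c)$. ∎

Thus the dimension affects the order of the optimal overpayment only when both $d$ and $\ln(1/\beta)$ exceed the number of clients.

### 4.4 Learning Performance

For $\beta\ge e^{-1/N}$ and a suitable communication threshold, Wei et al. (2023, Theorem 4) obtain regret $O(d\sqrt T\log T)$ and communication cost $O(N^2d^3\log T)$ over horizon $T$, with high probability. Wei et al. (2024) transfer these bounds to a different selection rule through the determinant constraint. Both of our mechanisms satisfy that constraint exactly, so the same transfer applies. In this regime $1/\beta\le\sqrt e$, and Theorems 4 and 7 show that the optimal overpayment against $\bar\nu$ is $\Theta(\sqrt N)$ in every dimension.

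If some client is essential in $[N]$, finite truthful payments require a public cap on its cost. Given such a cap, the server buys these clients at the cap and adds their updates to $V$. The remaining instance has the same $\beta$ and no monopolist. Either nothing more needs to be bought, or our theorems apply to it.

## 5 Conclusion

We determined, up to constants, how much a truthful server must overpay under the determinant constraint of incentivized federated bandits. In the regime relevant to learning, the factor is $\Theta(\sqrt N)$, compared with $\Omega(N)$ for deterministic mechanisms with a constant social cost ratio.

Several limitations remain. Our incentive guarantees hold within each round, and they cover coalitions only without side payments. Theorem 7 uses the monotone envelope of NTUmax, and we do not prove it for NTUmax itself. Algorithm 2 finds its pool by exhaustive search, so Corollary 10 makes no claim about running time. Finally, we do not know whether social cost ratio $\alpha$ and overpayment $O(N/\alpha)$ can be achieved together for all $\alpha\le\sqrt N$.

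## A Proof of Descending Prices (Lemma 5)

Since $\theta_{t-1}=2\theta_t$, we must show that $2g(r_t(j))\ge g(r_{t-1}(j))$ for $t>t_0$. This is immediate if $r_t(j)\ge h$, or if no client preceding $j$ leaves in phase $t$.

Otherwise, let $i<j$ be the last such client to leave. It was not essential when it left, so it was not essential earlier, and it accepted an offer in phase $t-1$. Its report $\hat c_i$ therefore satisfies
$$\frac{\theta_t}{g(r_t(i))}<\hat c_i\le\frac{2\theta_t}{g(r_{t-1}(i))}.$$
As $g$ is integer-valued, $2g(r_t(i))\ge g(r_{t-1}(i))+1$.

Let $x$ be the number of members of $U_{t-1}$ strictly between $i$ and $j$. None of them leaves in phase $t$, so $r_t(j)=r_t(i)+x$ and $r_{t-1}(j)=r_{t-1}(i)+1+x$. Using $r_t(j)<h$,
$$2g(r_t(j))=2g(r_t(i))+2x\ge g(r_{t-1}(i))+1+x\ge g(r_{t-1}(j)).$$
The second assertion follows because a departed client refused its price in some phase up to $t$. ∎

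## B Proof of Market Power (Lemma 6)

Fix $t$ and omit it from the notation. Let $s=f(U)-Q\ge0$ and $\tau_i=\operatorname{tr}(M(U)^{-1}A_i)$.

**An exchange inequality.** The eigenvalues of $M(U)$ relative to $M([N])$ lie in $(0,1]$ and have product $\beta e^s$. Each is therefore at least $\beta e^s$. Thus $e^s\le1/\beta$ and $w_i\le\tau_i\le w_i/(\beta e^s)$. For feasible $Y$, concavity gives
$$Q\le f(Y)\le f(U)+\tau(Y\setminus U)-\tau(U\setminus Y),$$
and so
$$\tau(U\setminus Y)\le s+\frac{w(Y\setminus U)}{\beta e^s}.\tag{5}$$
Applying (5) to $U-i$ shows that every $i\in U$ with $w_i>s$ is essential. Conversely, if $i$ is essential, then
$$1-\tau_i\le\det\big(I-M(U)^{-1/2}A_iM(U)^{-1/2}\big)<e^{-s}.\tag{6}$$

**Reduction.** We construct $H\subseteq E$ and a number $b_0$ such that
$$\frac{\beta\theta\,g(|E|)}{4h}\le b_0|H|\le\theta,\qquad b_0|H\setminus Y|\le c(Y\setminus U)\ \text{ for all feasible }Y.\tag{7}$$
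Since $H\subseteq S\subseteq U$, the vector $b_0\mathbf 1_H$ is then feasible in Definition 2, which proves the lemma.

Let $J=\{j\notin U:r(j)\ge2\}$. By Lemma 5, every departed client outside $J$ costs more than $\theta$. It therefore suffices to check the last condition in (7) when $Y\setminus U\subseteq J$ and $m:=|H\setminus Y|\ge1$.

If $J$ contains clients of positive leverage, let $j^*$ minimize $\pi(j)/w_j$ among them, and write $w^*=w_{j^*}$ and $\pi^*=\pi(j^*)$. Lemma 5 gives
$$c_j\ge\frac{\pi^*}{w^*}\,w_j\qquad\text{for all }j\in J.\tag{8}$$

**Case 1: $j^*$ exists and $w^*>2s$.** Put $r=r(j^*)$. Let $H$ consist of the first $g(r-1)$ members of $U$, and let $b_0=\beta\pi^*/2$. These clients precede $j^*$, so their leverages are at least $w^*>s$ and they are essential. Moreover,
$$b_0|H|=\frac{\beta\theta\,g(r-1)}{2g(r)}\in\Big[\frac{\beta\theta}4,\theta\Big].$$
By (5), $mw^*\le s+w(Y\setminus U)/\beta$, so $w(Y\setminus U)\ge\beta mw^*/2$. Now (8) gives $c(Y\setminus U)\ge mb_0$.

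**Case 2: otherwise.** Every $j\in J$ satisfies $w_j\le2sh\,c_j/\theta$. This follows from (8) and $\pi^*\ge\theta/h$ if $j^*$ exists, and from $w_j=0$ if it does not. Let $H$ be any $g(|E|)$ members of $E$, and let $b_0=\beta\theta/(3h)$. The bounds on $b_0|H|$ in (7) hold.

Since $Y$ omits an essential member of $U$, it contains a departed client. Hence $x:=h\,c(Y\setminus U)/\theta\ge1$ by Lemma 5. By (5) and (6),
$$m(1-e^{-s})<s+\frac{2sx}{\beta e^s}.$$
This strict inequality forces $s>0$. Multiplying by $e^s/s$ and using $e^s-1\ge s$ gives
$$m<e^s+\frac{2x}\beta\le\frac{3x}\beta.$$
Thus $mb_0\le c(Y\setminus U)$, as required. ∎

## C Proof of Lemma 8

Let $X=U\setminus R$ and $\tilde A_i=M(X)^{-1/2}A_iM(X)^{-1/2}$, so that $\ell_i(X)=-\ln\det(I-\tilde A_i)$. Call $i\in X$ *valuable* if $\ell_i(X)>z$.

If $z\le1$, every valuable client has $\operatorname{tr}\tilde A_i>1-e^{-z}\ge z/2$. By (2) and (3), these traces sum to at most $k\eta$. There are thus at most $2k\eta/z$ valuable clients.

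Now suppose $z>1$. Fix a part $l$ and put
$$G=G_l\setminus R,\qquad Y=Y_l,\qquad Y'=Y\setminus R,\qquad\mu^{(l)}=\operatorname{tr}\big(M(Y)^{-1}A(Y\cap R)\big).$$
Then $X$ is the disjoint union of $G$ and $Y'$, and $\sum_l\mu^{(l)}=\mu(R)$. It suffices to show that the number $n_l$ of valuable clients in $G$ is at most $4\eta/z+4\mu^{(l)}$.

**Truncating the loss.** Let $\gamma=1-e^{-z}$ and
$$\psi(u)=-\ln(1-\gamma+\gamma e^{-u}),\qquad u\ge0.$$
This function is increasing and concave with $\psi(0)=0$, so it is subadditive. Also $\psi(u)\le\min\{u,z\}$, and $\psi(z)=z-\ln(2-e^{-z})\ge z/2$ for $z\ge1$.

Write the eigenvalues of $\tilde A_i$ as $1-e^{-u_p}$, so that $\sum_pu_p=\ell_i(X)$. For a valuable client,
$$-\ln\det(I-\gamma\tilde A_i)=\sum_p\psi(u_p)\ge\psi(\ell_i(X))\ge z/2.$$

Let $\lambda'_1\ge\dots\ge\lambda'_d$ be the eigenvalues of $A(G)$ relative to $M(Y')$. Since $M(X)=M(Y')+A(G)$, the eigenvalues of $\tilde A(G)$ are $\lambda'_p/(1+\lambda'_p)$. Submodularity of the log-determinant gives $\det(I-\gamma\tilde A(G))\le\prod_{i\in G}\det(I-\gamma\tilde A_i)$. Therefore
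$$\frac{n_lz}2\le-\ln\det(I-\gamma\tilde A(G))=\sum_p\psi\big(\ln(1+\lambda'_p)\big)\le\sum_p\min\{z,\ln(1+\lambda'_p)\}.\tag{9}$$

**Counting damaged directions.** The eigenvalues of $A(Y\cap R)$ relative to $M(Y)$ sum to $\mu^{(l)}$. The number $v$ of them that exceed $1/2$ is thus at most $2\mu^{(l)}$. On a subspace of codimension $v$, the quadratic form of $M(Y')=M(Y)-A(Y\cap R)$ is at least half that of $M(Y)$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A(G)$ relative to $M(Y)$. The Courant–Fischer theorem gives $\lambda'_{p+v}\le2\lambda_p$ for $1\le p\le d-v$. Hence
$$\sum_{p>v}\ln(1+\lambda'_p)\le2\sum_p\ln(1+\lambda_p)=2\big(f(Y\cup G)-f(Y)\big)\le2\eta,$$
where the last step uses $Y\cup G\subseteq U$ and the feasibility of $Y$. The first $v$ terms on the right of (9) contribute at most $2\mu^{(l)}z$. So $n_lz/2\le2\eta+2\mu^{(l)}z$, which is the required bound. ∎
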